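\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\mx}[1]{\|#1\|_{\mathsf{max}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Spatial coupling meets sum-of-squares:\\ The sample exponent for sparse halfspaces\\ and distribution-free tensor completion}
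\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic learning of tensors when the observed entries follow an arbitrary distribution and the parameters of the benchmark are unbounded. The central example is learning halfspaces over $3$-sparse vectors in $\{-1,0,1\}^d$. \citet{DLS} gave an efficient learner that uses $\widetilde O(d^2)$ examples, showed under a hardness assumption that the exponent cannot be below $3/2$, and conjectured that $3/2$ is attainable.

We prove that the exponent $3/2$ is attainable. For every $\delta>0$, a polynomial time algorithm reaches error $\mathrm{opt}+\eps$ from $O(d^{3/2+\delta}+\eps^{-C(\delta)})$ examples. The result is unconditional, allows arbitrary real weights, and extends to $k$-sparse vectors with exponent $k/2$. The same algorithm solves agnostic tensor completion under arbitrary sampling, against rank-one tensors and low-rank nonnegative tensors, with no incoherence or boundedness assumption on the benchmark.

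The proof partitions any hypergraph with $d^{3/2+\delta}$ edges into dense pieces on which every threshold function is close to a tensor of small max norm. Its main step uses spatial coupling, a technique from coding theory, to write each vertex as a sum of two random terms, neither of which reveals much about the vertex.
\end{abstract}

\section{Introduction}

A basic goal of learning theory is to determine how much data an \emph{efficient} learner needs. Tensor completion is a standard test case. A $d\times d\times d$ tensor of bounded rank has $O(d)$ parameters, but the known efficient algorithms that tolerate adversarial noise need about $d^{3/2}$ entries. \citet{BM} reached this sample size with the sum-of-squares hierarchy and gave evidence that it is necessary. \citet{PS} obtained exact recovery at the same scale, and \citet{FR} obtained fast rates for misspecified models.

These guarantees rest on two assumptions. The entries are sampled uniformly, and the benchmark tensor is incoherent or bounded. Agnostic learning in its original form \citep{H,KSS} allows any distribution on the examples. In this paper we ask whether the exponent $3/2$ survives when both assumptions are dropped.

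Our model is the following. We view an order-$k$ tensor as a function on $[d]^k$. The learner sees $n$ independent examples $(X,Y)$ from an unknown distribution $\cD$ on $[d]^k\times[-1,1]$. For a loss $\ell$, the risk of a tensor $T$ is $L_\cD(T)=\E\,\ell(T(X),Y)$. The learner may output any tensor $\widehat T$, and is judged by its excess risk
\[
L_\cD(\widehat T)-\inf_{T\in\cT}L_\cD(T)
\]
over a benchmark class $\cT$. Once the factors are unbounded, even rank one is difficult. Asking whether an entry of a rank-one tensor is large leads, after taking logarithms, to the \emph{threshold tensors}
\begin{equation}\label{eq:threshold}
h(x)=\sign\big(w_1(x_1)+\dots+w_k(x_k)\big),\qquad w_1,\dots,w_k\in\R^d .
\end{equation}
Up to a constant factor in $d$, these are the \emph{halfspaces over $k$-sparse vectors}.

For matrices the problem is solved. Sorting the rows and columns makes \eqref{eq:threshold} triangular, and $\widetilde O(d/\eps^2)$ examples suffice in polynomial time \citep{HKS,DLS}. For $k=3$, \citet{DLS} used this class to exhibit the first tradeoff between data and computation for a natural supervised learning problem. They gave an efficient learner with $\widetilde O(d^2/\eps^2)$ examples and a conditional lower bound for every exponent below $3/2$. They asked to close the gap, and conjectured that $\widetilde O(d^{3/2}/\eps^2)$ examples suffice. This leaves two questions.
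\begin{itemize}
\item What is the sample exponent for efficiently learning halfspaces over sparse vectors?
\item Does agnostic tensor completion from about $d^{3/2}$ entries require uniform sampling or a bounded benchmark?
\end{itemize}

\subsection{Our contributions}

Our main result establishes the conjectured exponent.

\begin{theorem}[informal]\label{thm:main-informal}
Fix $k\ge2$ and $\delta>0$. There are $c>0$ and a polynomial time algorithm that, given $n\ge d^{k/2+\delta}$ examples from any distribution, has expected excess risk $O(n^{-c})$. This holds for halfspaces over $k$-sparse vectors with the zero-one loss. It also holds with the square loss for rank-one tensors and for tensors of bounded nonnegative rank.
\end{theorem}

Formal statements are in Section~\ref{sec:learning}. The theorem settles the exponent of $d$. It does not prove the finer form of the conjecture, which asks for a polylogarithmic overhead and $\eps^{-2}$ dependence. Our constant $c$ is exponentially small in a power of $1/\delta$.

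\paragraph{Algorithm.} The algorithm first ignores the labels and partitions the observed positions into pieces by local search. It then minimizes the empirical risk over a degree-four sum-of-squares relaxation of the tensor max norm, with a separate copy of the relaxation for each piece. The pieces are dense enough for known methods from semirandom XOR refutation to bound the Rademacher complexity.

\paragraph{Structure of threshold functions.} The difficulty is to show that the relaxation approximates the benchmark. Fourier analysis handles the sum in \eqref{eq:threshold} one dyadic scale at a time, at constant cost per scale. But the weights may need $\Omega(d)$ bits, as the constraints $w_{i+2}>w_{i+1}+w_i$ and $w_i>0$ show, and paying for that many scales is too expensive. We prove that on our pieces few scales matter.

\begin{theorem}[informal]\label{thm:structure-informal}
On each piece found by the local search, every threshold tensor is described, up to a small fraction of entries, by a few dyadic scales and a decision list. It is therefore close to a tensor of max norm $n^\beta$, where $\beta>0$ is as small as we like.
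\end{theorem}

The reason is a property of dense systems of $3$-sparse linear forms (Theorem~\ref{thm:split}). Modulo the forms in any large part of a piece, a typical variable equals a random sum $A+B$ in which each term alone carries little information about the variable. This property does not involve the real numbers, and may be useful for other problems about sparse linear equations.

\paragraph{Lower bounds.} Combined with the reductions of \citet{DLS} and \citet{FR}, our results show that for $k=3$ the exponent is exactly $3/2$ in both problems, under the hardness assumptions of those papers. See Section~\ref{sec:lower}.

\subsection{Related work}

Distribution-free matrix completion is well understood through the max norm and trace norm \citep{SS05,SS14,HKS}. A tensor max norm gives nearly linear sample complexity, but no efficient algorithm \citep{GPY}. The efficient tensor results of \citet{BM}, \citet{PS} and \citet{FR} assume uniform sampling of entries. In their setting they give much better rates than ours. \citet{LMSZ} obtain nearly linear sample complexity when the learner designs the sampling scheme, which is the opposite of our setting.

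For halfspaces over $3$-sparse vectors with arbitrary weights, the best published bound we know is still the $\widetilde O(d^2/\eps^2)$ of \citet{DLS}. For even $k$ the exponent $k/2$ follows from the matrix case by unfolding, so the content of our theorem is in odd $k$. Without sparsity, agnostic learning of halfspaces is conditionally hard \citep{D16}, although subexponential algorithms over the Boolean cube have recently appeared \citep{EH}.

Agnostic learning is closely tied to refutation \citep{KL}. \citet{AGK} refute $k$-XOR with random signs on any hypergraph with $\widetilde O(d^{k/2})$ edges. Our Rademacher bound is an adaptation of known arguments. It uses their treatment of frequent pairs, the Cauchy--Schwarz step of \citet{BM}, and the degree reweighting of \citet{HKM}.

Our main lemma borrows from coding theory. \citet{KRU} proved that spatial coupling lets belief propagation pass its usual threshold. Our computation with the total correlation follows the potential method of \citet{KYMP}. We use the effect to destroy information rather than to recover it, and for two complementary observers at once. Choosing a subgraph that maximizes a power-law density is a familiar device in extremal combinatorics \citep{T24}. The idea of playing a random sum against an entropic potential was suggested by work in additive combinatorics \citep{BK,GGMT}.

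\subsection{Preliminaries}

Logarithms are natural unless a base is shown. We write $H$, $I$ and $D(\cdot\|\cdot)$ for entropy, mutual information and relative entropy, and $e_v$ for a standard basis vector. Implicit constants, and the meaning of ``large $n$'', may depend on the fixed parameters $k,\delta,\theta,\beta,\gamma$. We set $\sign(0)=1$.

\paragraph{Hypergraph notation.} Throughout, $\Omega$ is a collection of $n$ \emph{edges}. Each edge $t$ has three vertices $t_m\in V_m$, where the \emph{modes} $V_1,V_2,V_3$ are disjoint. Repeated edges are allowed and are treated as distinct. For $E\subseteq\Omega$, let $V_m(E)$ be the set of vertices of mode $m$ that occur in $E$, and let $V=\bigcup_mV_m(\Omega)$. Weights $w\in\R^V$ define
\[
S_t=w(t_1)+w(t_2)+w(t_3)
\]
and the \emph{threshold function} $h(t)=\sign(S_t)$. After adding a tiny constant to the weights, we may assume that no $S_t$ is zero.

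\section{Threshold functions on stable hypergraphs}\label{sec:structure}

\subsection{Tensor max norm and sum-of-squares relaxation}

A \emph{product function} on $E$ has the form $t\mapsto x_{t_1}x_{t_2}x_{t_3}$ with $x\in[-1,1]^V$. The \emph{max norm} $\mx f$ of $f\in\R^E$ is the least value of $\sum_a|\lambda_a|$ over expansions $f=\sum_a\lambda_as_a$ into product functions. It satisfies $\mx{fg}\le\mx f\mx g$.

A \emph{degree-four pseudoexpectation} is a linear functional $\pE$ on polynomials of degree at most four in $(x_v)_{v\in V}$ such that $\pE1=1$, and $\pE p^2\ge0$ and $\pE[(x_v^2-1)p]=0$ whenever $\deg p\le2$. Define
\[
\cS(E)=\big\{(\pE[x_{t_1}x_{t_2}x_{t_3}])_{t\in E}\ :\ \pE\text{ a degree-four pseudoexpectation}\big\}.
\]
This convex set contains the unit ball of the max norm and is described by a semidefinite program of polynomial size.

A single scale of $S$ has bounded max norm. Let $\psi$ be continuous, piecewise linear and compactly supported. Its Fourier transform is integrable, and $\cos(\xi S_t+\varphi)$ is a sum of four product functions. Hence
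\begin{equation}\label{eq:fourier}
\mx{\psi(S/a)}\le C_\psi\qquad\text{for all $a>0$ and all weights $w$.}
\end{equation}

\subsection{Stability and splittings}

Fix $\theta\in(0,1]$. We measure the density of a nonempty set $E\subseteq\Omega$ by
\[
\Phi(E)=2\log|E|-(1+\theta)\sum_{m=1}^3\log|V_m(E)|.
\]
Our pieces are local maxima of $\Phi$ with respect to moves that we now describe.

\paragraph{Trees.} A \emph{pattern} is a finite rooted tree in which every internal node has two ordered children and some leaves are \emph{marked}. A single node counts as a leaf. Let $\nu$ be a distribution on edges. To \emph{grow} a pattern from a vertex $v$, label the root by $v$. At an internal node labeled $u$, draw a fresh edge from $\nu$ conditioned to contain $u$, and label the children by its other two vertices, in order of mode.

For a triple of patterns $P=(P_1,P_2,P_3)$, draw $t\sim\nu$ and independently grow each $P_m$ from $t_m$. Let $\nu^P$ be the joint law of all the edges drawn. Let $W_m$ list the labels of the marked leaves of $P_m$, and put $W=(W_1,W_2,W_3)$.

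Now let $\mu$ be uniform on $E$. Given $W$, sort each $V_m(E)$ in decreasing order of the posterior probability $\mu^P(t_m=\cdot\mid W)$, breaking ties in a fixed way. Integers $0\le a_1,a_2,a_3\le\lceil\log_2n\rceil$ define a \emph{box} of $W$: the set of edges of $E$ whose $m$th vertex is among the first $2^{a_m}$, for every $m$. Call $W$ \emph{improving} if it has a nonempty box $E'$ with $\Phi(E')>\Phi(E)$.

\begin{definition}
The set $E$ is \emph{$(\theta,R)$-stable} if $\mu^P(W\text{ is improving})\le n^{-1/2}$ for every triple $P$ of patterns of depth at most $R$.
\end{definition}

\begin{theorem}[Formal version of Theorem~\ref{thm:structure-informal}]\label{thm:structure}
For all $\theta,\beta\in(0,1]$ there are $R\in\mathbb N$ and $c>0$ such that the following holds for large $n$. Let $E$ be $(\theta,R)$-stable and let $h$ be a threshold function. Then some $f:E\to[-1,1]$ with $\mx f\le n^\beta$ agrees with $h$ on all but $n^{-c}|E|$ edges.
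\end{theorem}

The proof compares $S_t$ with the values of $S$ on much smaller edges, using short linear identities of the following kind. The \emph{vector} of an edge $t$ is $e_{t_1}+e_{t_2}+e_{t_3}\in\Z^V$.

\begin{definition}
An \emph{$N$-splitting of a vertex $v$ over $F\subseteq\Omega$} is a random pair $A,B\in\Z^V$ such that, with probability one, $\|A\|_1,\|B\|_1\le N$ and $e_v-A-B$ is a signed sum of at most $N$ vectors of edges in $F$. Its \emph{cost} relative to a distribution $\pi$ on $\Z^V$ is $D(A\|\pi)+D(B\|\pi)$.
\end{definition}

Every vertex has the splitting $(e_v,0)$, whose first term reveals $v$. Our main technical result gives splittings in which neither term reveals much.

\begin{theorem}[Splitting theorem]\label{thm:split}
For all $\theta,\gamma\in(0,1]$ there are $R\in\mathbb N$ and $c\in(0,\gamma]$ such that the following holds for large $n$. Let $E$ be $(\theta,R)$-stable and let $F\subseteq E$. There is a distribution $\pi$ such that, for all but $n^{-c}|E|$ edges $t\in F$, every vertex of $t$ has a $2^R$-splitting over $F$ of cost at most $\gamma\log n$ relative to $\pi$.
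\end{theorem}

To build a splitting, we grow a tree from $v$ and divide its leaves between two observers. The division matters, because an observer who knows both children of a node may know the node. We give the nodes positions in an interval by a branching random walk. One observer is denied the leaves that exit on the left, and the other is denied those that exit on the right. Stability forces each observer's ignorance to spread across the interval as we move up the tree. Both are then ignorant of a root placed in the middle.

Theorem~\ref{thm:structure} follows from a counting argument. Suppose that the vertices of $t$ split over edges whose values are negligible next to $S_t$. Then $S_t$ is close to $w\cdot A+w\cdot B$, for two short integer vectors $A,B$. The scale of such a sum lies in one of two short lists, one determined by $A$ and one by $B$. Since neither vector reveals much about $t$, few scales can occur. Most of the other edges have exactly one vertex that does not split in this way, and that vertex determines their sign. The proofs are in Appendix~\ref{app:structure}.

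\section{Distribution-free agnostic learning}\label{sec:learning}

We now state the learning results. In both, $\cD$ is arbitrary and unknown. The algorithms are randomized, and the degree of the polynomial that bounds their running time does not depend on $\delta$.

\subsection{Halfspaces over sparse vectors}

Let $C_{d,k}$ be the set of vectors in $\{-1,0,1\}^d$ with at most $k$ nonzero entries. For a distribution on $C_{d,k}\times\{\pm1\}$, let $\mathrm{opt}$ be the least error probability of a classifier $x\mapsto\sign(w\cdot x+b)$ with $w\in\R^d$ and $b\in\R$.

\begin{theorem}[Formal version of Theorem~\ref{thm:main-informal}]\label{thm:halfspace}
For every $k\ge2$ and $\delta>0$ there are a constant $C$ and an algorithm with the following guarantee. Given $\eps,p\in(0,1)$ and
\[
O\big((d^{k/2+\delta}+\eps^{-C})\log(2/p)\big)
\]
examples, it runs in time polynomial in the number of examples. With probability at least $1-p$, it outputs a classifier with error at most $\mathrm{opt}+\eps$.
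\end{theorem}

As in \citet{DLS}, the learner is improper. It outputs a table of labels indexed by $C_{d,k}$.

\subsection{Tensor completion}

Now let $\ell$ be the square loss, and write $\|T\|_\cD^2=\E\,T(X)^2$. Our benchmark class is
\[
\cT_\cD(\tau)=\Big\{\sum_aT_a\ :\ \text{each $T_a$ has rank one and }\sum_a\|T_a\|_\cD\le\tau\Big\}.
\]
Under uniform sampling this is the nuclear norm ball of radius $\tau d^{k/2}$. In general its members may be arbitrarily large on entries that are rarely or never observed.

\begin{theorem}\label{thm:completion}
For every $k\ge2$ and $\delta>0$ there are $c>0$ and a polynomial time algorithm that, given $\tau>0$ and $n\ge d^{k/2+\delta}$ examples with $|Y|\le1$, outputs a tensor $\widehat T$ with
\[
\E L_\cD(\widehat T)-\inf_{T\in\cT_\cD(\tau)}L_\cD(T)\le O(\tau n^{-c}).
\]
\end{theorem}

To interpret the theorem, note that a tensor with $\|T\|_\cD>2$ predicts worse than the zero tensor. So with $\tau=2$ the algorithm competes with \emph{every} rank-one tensor. If $T$ is a sum of $r$ rank-one terms whose pairwise inner products in $L_2(\cD)$ are nonnegative, then $\sum_a\|T_a\|_\cD\le\sqrt r\|T\|_\cD$. So with $\tau=2\sqrt r$ it competes with every tensor of nonnegative rank $r$, and with every sum of $r$ rank-one terms that are orthogonal under $\cD$.

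\paragraph{Overview of analysis.} Group the $k$ coordinates into three modes of $\lfloor k/2\rfloor$, $\lfloor k/2\rfloor$ and $k\bmod2$ coordinates. The $n$ observed positions become a hypergraph $\Omega$, and threshold tensors become threshold functions. After replacing $\delta$ by a smaller rational number in $(0,1)$, we have $d^{k/2}\le n^{1-\delta}$, so
\begin{equation}\label{eq:sizes}
\max_m|V_m|\le n^{1-\delta},\qquad|V_1||V_2||V_3|\le n^{2-2\delta}.
\end{equation}
Set $\theta=\delta/4$, $\beta=\delta/16$ and $\Delta=n^{\delta/4}$, and take $R$ from Theorem~\ref{thm:structure}. We construct a convex set $\cK\subseteq[-1,1]^\Omega$ without looking at the labels.
\begin{enumerate}
\item \emph{Remove frequent pairs.} While some pair of vertices lies in more than $\Delta$ remaining edges, move these edges to $G_m$, where $m$ is the mode not in the pair. View $G_m$ as a bipartite graph whose rows are the chosen pairs and whose columns are $V_m$. Let $\cM(G_m)$ be the set of vectors $(u_{\mathrm{row}(t)}\cdot u'_{\mathrm{col}(t)})_{t\in G_m}$, where all $u$ and $u'$ are Euclidean vectors of norm at most one.

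\item \emph{Extract pieces.} While at least $n^{1-\delta/4}$ edges remain, let $E$ be the set of remaining edges and perform rounds as follows. For every triple $P$ of patterns of depth at most $R$, draw $n$ samples of $W$ from $\mu^P$. If one is improving, replace $E$ by a box of larger $\Phi$ and start another round. Otherwise declare $E$ a \emph{piece} and remove it.

\item \emph{Relax.} Let $\cK$ consist of all $f\in[-1,1]^\Omega$ such that $f|_E\in n^\beta\cS(E)$ for every piece $E$, $f|_{G_m}\in n^\beta\cM(G_m)$ for every $m$, and $f=0$ on the leftover edges.
\end{enumerate}
Local search only increases $\Phi$, so the pieces are dense and $\cK$ has small Rademacher complexity. With high probability the pieces are stable, so $\cK$ approximates every threshold function. To predict an entry, we insert its position among the sample positions, construct $\cK$, and minimize the loss on a random half of the labels. Appendix~\ref{app:learning} gives the details.

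\section{Computational lower bounds}\label{sec:lower}

We record why the exponent $3/2$ should be optimal. The reductions in this section are not new. For halfspaces, the assumption is a strengthening of the hypothesis of \citet{F02}, with a parameter $\alpha\in[0,1/2)$.

\begin{conjecture}[\citealp{DLS}]\label{conj:sat}
For every $\eta>0$ and every large constant $C$, no efficient algorithm for 3CNF formulas with $d$ variables and $Cd^{1+\alpha}$ clauses does both of the following. It accepts every $(1-\eta)$-satisfiable formula with probability at least $3/4$, and it rejects a random formula with probability $1-o(1)$.
\end{conjecture}

Under this assumption, no efficient algorithm learns halfspaces over $C_{d,3}$ to excess error $1/100$ from $O(d^{1+\alpha})$ examples \citep[Theorem 3.1 and its proof]{DLS}. If Conjecture~\ref{conj:sat} holds for all $\alpha<1/2$, then by Theorem~\ref{thm:halfspace} the infimum of the efficiently attainable exponents is exactly $3/2$.

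For tensor completion we use the noisy $3$-XOR problem.

\begin{conjecture}[\citealp{FR}]\label{conj:xor}
For some $\eta<1/4$, no polynomial time algorithm given $o(d^{3/2})$ uniformly random labeled triples distinguishes the following cases with probability $1-o(1)$. In the first, the labels are random signs. In the second, the label of $x$ is $a_{x_1}a_{x_2}a_{x_3}$, for an unknown $a\in\{\pm1\}^d$, flipped with probability $\eta$.
\end{conjecture}

\begin{proposition}\label{prop:lower}
Assume Conjecture~\ref{conj:xor} and fix $\delta>0$. No polynomial time algorithm has expected excess square loss $o(1)$ against rank-one $3$-tensors, for every $\cD$, from $d^{3/2-\delta}$ examples.
\end{proposition}

\section{Conclusion}

For halfspaces over sparse vectors, and for the completion problems above, arbitrary sampling and unbounded parameters do not raise the sample exponent of efficient agnostic learning above $k/2$.

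Several questions remain. Can the overhead $d^\delta$ be made polylogarithmic, with $\eps^{-2}$ dependence, as \citet{DLS} conjectured? Is there an online algorithm, given that our partition needs all the positions in advance? Can one compete with all tensors of rank $r$, including those whose terms are huge and nearly cancel on the support of $\cD$?

\appendix

\section{Preliminaries}

\subsection{Standard inequalities}

Below, $\sigma_t$ denotes independent uniform signs.
\begin{itemize}
\item \emph{Matrix Bernstein} \citep[Theorem 6.1.1]{Tr}. Let $M_g$ be independent, symmetric, mean-zero $p\times p$ matrices with $\|M_g\|\le a$ and $\|\sum_g\E M_g^2\|\le b^2$. Then $\E\|\sum_gM_g\|\le b\sqrt{2\log(2p)}+\frac a3\log(2p)$.
\item \emph{Grothendieck's inequality.} The maximum of $\sum_{i,j}M_{ij}\,u_i\cdot u'_j$ over Euclidean vectors of norm at most one is at most twice its maximum over signs.
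\item \emph{Finite classes.} If $U\subseteq[-1,1]^n$ is finite, then $\E\max_{f\in U}\sum_t\sigma_tf_t\le\sqrt{2n\log|U|}$.
\item \emph{Contraction} \citep{LT}. If each $\ell_t$ is $L$-Lipschitz and $U$ is bounded, then $\E\sup_{f\in U}\sum_t\sigma_t\ell_t(f_t)\le L\,\E\sup_{f\in U}\sum_t\sigma_tf_t$.
\end{itemize}
For any event $G$, data processing applied to its indicator gives
\begin{equation}\label{eq:event}
\nu(G)\log\frac1{\mu(G)}\le D(\nu\|\mu)+\log2 .
\end{equation}

\subsection{Basic technical results}

\begin{lemma}\label{lem:list}
Let $\pi$ be a distribution on $\Z^V$, and assign to each $z\in\Z^V$ a set $\Lambda(z)\subseteq\Z$ of size at most $L$. At most $4Le^{2\kappa}$ integers $l$ admit a random pair $(A,B)$ such that $D(A\|\pi)+D(B\|\pi)\le\kappa$ and $l\in\Lambda(A)\cup\Lambda(B)$ almost surely.
\end{lemma}
\begin{proof}
For such an $l$, one of the events $l\in\Lambda(A)$ and $l\in\Lambda(B)$ has probability at least $1/2$. By \eqref{eq:event}, $\pi\{z:l\in\Lambda(z)\}\ge e^{-2\kappa}/4$. These probabilities sum over $l$ to at most $L$.
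\end{proof}

The next lemma is the usual volume-doubling argument.

\begin{lemma}\label{lem:doubling}
Let $U\subset\R$ be finite with $U=-U$. There are sets $\Lambda(p)\subseteq\Z$, for $p\in U$, of size at most $6\log_2|U|$ such that
\[
p,q\in U\ \text{ and }\ 2^{l-1}\le|p+q|\le5\cdot2^l\quad\Longrightarrow\quad l\in\Lambda(p)\cup\Lambda(q).
\]
\end{lemma}
\begin{proof}
Let $U(p,l)$ be the set of points of $U$ within distance $2^l$ of $p$. Put $l\in\Lambda(p)$ if $|U(p,l+3)|\ge2|U(p,l-3)|$. Each residue class modulo $6$ contains at most $\log_2|U|$ such $l$, and $\Lambda(-q)=\Lambda(q)$.

Under the hypothesis, $U(p,l-3)$ and $U(-q,l-3)$ are disjoint. Their union lies in both $U(p,l+3)$ and $U(-q,l+3)$. So the center of the smaller of the two has $l$ in its list.
\end{proof}

\section{Proofs from Section~\ref{sec:structure}}\label{app:structure}

We first turn stability into an information inequality. We then use it to prove Theorem~\ref{thm:split}, and deduce Theorem~\ref{thm:structure}.

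\subsection{An information inequality}

\begin{lemma}\label{lem:info}
Let $E$ be $(\theta,R)$-stable, and let $\nu$ be uniform on a set $F\subseteq E$ with $|F|\ge n^{-c}|E|$. For every triple $P$ of patterns of depth at most $R$, under $\nu^P$,
\[
(1+\theta)\sum_mI(t_m;W)\le2I(t;W)+\zeta,\qquad\zeta:=C_0\big(2^Rc\log n+\log\log n\big),
\]
where $C_0\ge1$ is an absolute constant and $n$ is large.
\end{lemma}
\begin{proof}
Let $\mu$ be uniform on $E$ and put $\kappa=D(\nu^P\|\mu^P)$. We expand $\kappa$ by the chain rule. The first edge contributes $D(\nu\|\mu)\le c\log n$. Under $\nu^P$, the label of a node of mode $m$ has the marginal law $\nu_m$ of $t_m$. So each internal node contributes $D(\nu\|\mu)-D(\nu_m\|\mu_m)\le c\log n$. There are at most $3(2^R-1)$ internal nodes, which gives $\kappa\le3\cdot2^Rc\log n$.

Let $q$ be the probability under $\nu^P$ that $W$ is improving. By stability and \eqref{eq:event}, $q\log n\le2(\kappa+\log2)$.

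Let $a_m\ge0$ be the least integer such that $t_m$ is among the first $2^{a_m}$ vertices in the order defined by $W$. The vertex in place $j$ of this order has posterior probability at most $1/j$, so $2^{a_m}\le2/\mu^P(t_m\mid W)$. Take expectations under $\nu^P$. The cross-entropy exceeds the entropy by a conditional relative entropy, which is at most $\kappa$. Thus
\[
\E[a_m\log2]\le H(t_m\mid W)+\kappa+\log2 .
\]
Given $W$ and $a=(a_1,a_2,a_3)$, the edge $t$ lies in the corresponding box $E'$. If $W$ is not improving, then
\[
2\log|E'|\le\Phi(E)+(1+\theta)\sum_ma_m\log2 .
\]
If $W$ is improving, this holds with an extra $8\log n$, since $\Phi(E)\ge-6\log n$. Now $H(t\mid W)\le H(a)+\E\log|E'|$ and $H(a)=O(\log\log n)$. Therefore
\[
2H(t\mid W)-(1+\theta)\sum_mH(t_m\mid W)\le\Phi(E)+O(\kappa+\log\log n).
\]
On the other hand, $H(t)=\log|F|$ and $H(t_m)\le\log|V_m(E)|$, so
\[
2H(t)-(1+\theta)\sum_mH(t_m)\ge\Phi(E)-2c\log n .
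\]
Subtracting proves the lemma.
\end{proof}

\subsection{Spatial coupling}

Fix $\nu$ and $\zeta$ as in Lemma~\ref{lem:info}. A \emph{channel} $Q$ is a finitely supported distribution on patterns. On input $v$, it draws a pattern and grows it from $v$ using $\nu$. It outputs the pattern and the labels of the marked leaves. Let $\mathbf0$ and $\mathbf1$ be the channels given by a single unmarked node and a single marked node. Let $\Gamma Q$ be the law of the pattern whose root has two independent subtrees drawn from $Q$.

Draw $t\sim\nu$. Let $W_m$ and $W'_m$ be outputs of $Q$ and $Q'$ on input $t_m$, all conditionally independent given $t$. Define
\[
J(Q)=\sum_mI(t_m;W_m),\qquad\ip{Q,Q'}=\sum_mI(W_m;W'_m),\qquad\TC(Q)=\sum_mH(W_m)-H(W_1,W_2,W_3).
\]
The patterns are part of the outputs, and are independent of each other and of $t$. So each quantity is the average of its values on fixed patterns. In particular $J$ is linear, $\ip{\cdot,\cdot}$ is symmetric and bilinear, and $\TC$ is a cubic polynomial in $Q$.

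Write $Q'\preceq Q$ if, in each mode, the output of $Q'$ can be simulated from the output of $Q$ without access to the input. Then $\mathbf0\preceq Q\preceq\mathbf1$, and $\Gamma$ preserves this order. So does taking mixtures, because the simulator can draw the mixture index from its conditional law given the pattern.

\begin{lemma}\label{lem:calculus}
The following hold.
\begin{enumerate}
\item[(a)] If $Q'\preceq Q$, then $0\le\ip{Z,Q}-\ip{Z,Q'}\le J(Q)-J(Q')$ for every channel $Z$.
\item[(b)] Along a Lipschitz path of channels of bounded depth, $\frac d{ds}\TC(Q_s)=\ip{\dot Q_s,\Gamma Q_s}$ for almost every $s$.
\item[(c)] If $Q$ has depth at most $R$, then $(1+\theta)J(\Gamma Q)\le J(Q)+\ip{Q,\Gamma Q}-2\TC(Q)+\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In mode $m$, realize the outputs of $Z,Q,Q'$ as a Markov chain $U\leftarrow t_m\to W_m\to W'_m$. Then $I(U;W_m)-I(U;W'_m)=I(U;W_m\mid W'_m)$. This lies between $0$ and $I(t_m;W_m\mid W'_m)=I(t_m;W_m)-I(t_m;W'_m)$.

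For the other parts, observe that $(W_2,W_3)$ is an output of $\Gamma Q$ on input $t_1$, and is conditionally independent of $W_1$ given $t_1$. The same holds in the other modes.

(b) Vary the channel in one mode at a time. We have $\TC=I(W_1;W_2,W_3)+I(W_2;W_3)$. The second term does not depend on the channel in mode $1$. The first, as a function of that channel, is the mode-$1$ term of $\ip{\cdot,\Gamma Q}$. Sum over the modes.

(c) Conditional independence gives
\[
I(t;W)=J(Q)-\TC(Q),\qquad\sum_mI(t_m;W)=J(Q)+J(\Gamma Q)-\ip{Q,\Gamma Q}\ge J(\Gamma Q).
\]
Average Lemma~\ref{lem:info} over three independent patterns from $Q$. Use the identity for the sum with coefficient $1$ and the lower bound for the sum with coefficient $\theta$.
\end{proof}

We now define the tree. Fix a width $\omega>0$ and a depth bound $i$, and give the root a \emph{position} $s\in\R$. A node of depth less than $i$ with position in $(0,\omega)$ has two children. Their positions are its own plus independent uniform variables on $[-1,1]$. Every other node is a leaf. Mark the leaves with positive position, and let $Q^i_s$ be the law of this pattern.

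Thus $Q^i_s=\mathbf0$ for $s\le0$ and $Q^i_s=\mathbf1$ for $s\ge\omega$. For $0<s<\omega$,
\[
Q^0_s=\mathbf1,\qquad Q^{i+1}_s=\Gamma\bar Q^i_s,\qquad\text{where }\ \bar Q^i_s:=\frac12\int_{s-1}^{s+1}Q^i_u\,du .
\]
By induction on $i$, the channel $Q^i_s$ is increasing in $s$ and decreasing in $i$ for the order $\preceq$.

\begin{lemma}\label{lem:wave}
Let $\eta\in(0,1)$, $\omega=16\theta^{-1}\log(1/\eta)$ and $R=\lceil40\theta^{-2}\log(1/\eta)\rceil$. Then
\[
J(Q^R_{\omega/2})\le9\eta\log n+\frac{2\zeta}{\theta\eta}.
\]
\end{lemma}
\begin{proof}
Fix $i<R$. Abbreviate $Q_s=Q^i_s$, $\bar Q_s=\bar Q^i_s$ and $Q'_s=Q^{i+1}_s$. Put $y_s=J(Q_s)$ and $y'_s=J(Q'_s)$. Then $0\le y'_s\le y_s\le3\log n$, and both functions are nondecreasing and vanish for $s\le0$.

\emph{Bounding the total correlation.} Let $0<s<\omega$. The path $\bar Q_u$ equals $\mathbf0$ for $u\le-1$ and has derivative $(Q_{u+1}-Q_{u-1})/2$ almost everywhere. By Lemma~\ref{lem:calculus}(b),
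\[
2\TC(\bar Q_s)=\int_{-\infty}^s\ip{Q_{u+1}-Q_{u-1},\Gamma\bar Q_u}\,du .
\]
We claim that the integrand is at least $\ip{Q_{u+1},Q_u}-\ip{Q_u,Q_{u-1}}-(y_u-y'_u)$. For $u>0$ we have $\Gamma\bar Q_u=Q'_u\preceq Q_u$, and the claim follows from Lemma~\ref{lem:calculus}(a). For $u\le0$ the claimed bound is zero, and the integrand is nonnegative because $Q_{u-1}\preceq Q_{u+1}$. The first two terms telescope, so
\begin{align*}
2\TC(\bar Q_s)&\ge\int_{s-1}^s\ip{Q_{u+1},Q_u}\,du-\int_0^s(y_u-y'_u)\,du\\
&\ge\ip{Q_s,Q_{s-1}}-\int_0^s(y_u-y'_u)\,du .
\end{align*}

\emph{A pointwise inequality.} Since $\bar Q_s\preceq Q_{s+1}$ and $Q'_s\preceq Q_s$, we have $J(\bar Q_s)\le y_{s+1}$ and
\[
\ip{\bar Q_s,Q'_s}\le\ip{Q_{s+1},Q_s}\le\ip{Q_{s-1},Q_s}+y_{s+1}-y_{s-1}.
\]
Substitute these bounds into Lemma~\ref{lem:calculus}(c), applied to $\bar Q_s$. The terms $\ip{Q_s,Q_{s-1}}$ cancel, and we get
\begin{equation}\label{eq:wave}
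(1+\theta)y'_s\le2y_{s+1}-y_{s-1}+\int_0^s(y_u-y'_u)\,du+\zeta .
\end{equation}
For $s\ge\omega$ we have $y'_s=y_{s+1}\ge y_{s-1}$, so \eqref{eq:wave} holds with $3\theta\log n$ added on the right.

\emph{Contraction.} Let $\lambda=\theta/8$, so that $e^{-\lambda\omega}=\eta^2$. Define
\[
\Psi_i=\int_0^\infty\lambda e^{-\lambda s}J(Q^i_s)\,ds .
\]
Integrating \eqref{eq:wave} against $\lambda e^{-\lambda s}$ over $s>0$ gives
\[
(1+\theta)\Psi_{i+1}\le(2e^\lambda-e^{-\lambda})\Psi_i+\frac{\Psi_i-\Psi_{i+1}}\lambda+\zeta+3\theta\eta^2\log n .
\]
Since $2e^\lambda-e^{-\lambda}\le1+4\lambda=1+\theta/2$, this implies
\[
\Big(1+\theta+\frac8\theta\Big)\Psi_{i+1}\le\Big(1+\frac\theta2+\frac8\theta\Big)\Psi_i+\zeta+3\theta\eta^2\log n .
\]
This affine recursion has ratio at most $1-\theta^2/20$ and fixed point $2\zeta/\theta+6\eta^2\log n$. As $\Psi_0\le3\log n$ and $e^{-R\theta^2/20}\le\eta^2$, we obtain $\Psi_R\le9\eta^2\log n+2\zeta/\theta$. Finally, monotonicity in $s$ gives $\Psi_R\ge e^{-\lambda\omega/2}J(Q^R_{\omega/2})=\eta J(Q^R_{\omega/2})$.
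\end{proof}

\subsection{Proofs of the structural theorems}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Set $\eta=\gamma/100$, take $\omega$ and $R$ from Lemma~\ref{lem:wave}, and put $c=\theta\eta^2/(4C_02^R)$.

\emph{Splittings that are cheap on average.} Let $\nu$ be uniform on any $F'\subseteq F$ with $|F'|\ge n^{-c}|E|$. For large $n$, Lemma~\ref{lem:wave} gives $J(Q^R_{\omega/2})\le(\gamma/10)\log n$.

For a vertex $v$ of $F'$, grow from $v$ the random tree with root position $\omega/2$ and depth bound $R$. Let $A_v$ be the sum of $(-1)^{\mathrm{depth}}e_{\mathrm{label}}$ over the leaves with position at most $0$. Let $B_v$ be the same sum over the other leaves. Now sum the vectors of the edges drawn at internal nodes, with signs $(-1)^{\mathrm{depth}}$. The sum telescopes to $e_v-A_v-B_v$. So $(A_v,B_v)$ is a $2^R$-splitting over $F$.

The vector $B_v$ is a function of the output of $Q^R_{\omega/2}$. For $A_v$, consider the channel that instead marks the leaves with position less than $\omega$. The reflection $s\mapsto\omega-s$ shows that it is again $Q^R_{\omega/2}$. The vector $A_v$ is a function of its output and the positions. Given the pattern, the positions are independent of the input and the labels, so they add no information. Hence, for $t\sim\nu$,
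\[
\sum_m\big(I(t_m;A_{t_m})+I(t_m;B_{t_m})\big)\le(\gamma/5)\log n .
\]
Let $\bar A_m$ and $\bar B_m$ be the unconditional laws of $A_{t_m}$ and $B_{t_m}$. By Markov's inequality, at least half the edges of $F'$ have the following property. For every $m$, the vertex $v=t_m$ satisfies $D(A_v\|\bar A_m)+D(B_v\|\bar B_m)\le(\gamma/2)\log n$.

\emph{Covering almost all edges.} Start with $F'=F$, remove the edges with this property, and repeat until fewer than $n^{-c}|E|$ edges remain. There are $O(\log n)$ rounds. Let $\pi$ be the uniform mixture of all the laws $\bar A_m,\bar B_m$ that occur. (If there are no rounds, any $\pi$ will do.) Replacing one of these laws by $\pi$ increases a relative entropy by $O(\log\log n)$. So all the costs are at most $\gamma\log n$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Apply Theorem~\ref{thm:split} with $\gamma_1=\beta/40$ to get $R_1$ and $c_1\le\gamma_1$. Apply it again with $\gamma_2=c_1/40$ to get $R_2$ and $c_2$. Put
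\[
R=\max(R_1,R_2),\qquad N=2^R,\qquad K=\lceil n^{c_1/10}\rceil .
\]
A $(\theta,R)$-stable set is stable for both $R_1$ and $R_2$.

\emph{Scales and windows.} The \emph{scale} of an edge $t$ is $\lfloor\log_2|S_t|\rfloor$. A scale is \emph{heavy} if at least $n^{-\beta/2}|E|$ edges of $E$ have it, so there are at most $n^{\beta/2}$ heavy scales. Edges of the other scales are \emph{light}. If there are light edges, then $|E|>n^{\beta/2}\ge K$.

Sort the light edges by increasing $|S_t|$ and cut them into consecutive \emph{windows} of $\lceil|E|/K\rceil\le2|E|/K$ edges. The last may be shorter. Let $b(t)\in[K]$ be the window of $t$, and let $F_b$ be the union of the first $b$ windows. A full window contains at least $n^{\beta/2}/K$ different scales. So for large $n$,
\begin{equation}\label{eq:gap}
b(t')\le b(t)-2\quad\Longrightarrow\quad|S_{t'}|\le\frac{|S_t|}{16N}.
\end{equation}
For a vertex $v$, let $b(v)$ be the least $b$ such that $\deg_{F_b}(v)>\deg_E(v)/K$. Put $b(v)=K+1$ if there is none. Let $\pi_b$ be the distribution that Theorem~\ref{thm:split} gives for $F_b$ and $\gamma_1$. Call a vertex with $b(v)\le K$ \emph{bad} if it has no $N$-splitting over $F_{b(v)}$ of cost at most $\gamma_1\log n$ relative to $\pi_{b(v)}$.

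\emph{Discarding exceptional edges.} We discard three kinds of light edges $t$.
\begin{enumerate}
\item Some vertex $v$ of $t$ has $b(v)>b(t)$. Each $v$ accounts for at most $\deg_E(v)/K$ such edges, for a total of at most $3|E|/K$.

\item Some vertex of $t$ is bad. By Theorem~\ref{thm:split}, the bad vertices with $b(v)=b$ have total degree at most $3n^{-c_1}|E|$ in $F_b$. Their total degree in $E$ is at most $K$ times larger. Summing over $b$ gives at most $3K^2n^{-c_1}|E|$ edges.

\item Two vertices of $t$ have $b(v)\in\{b(t)-1,b(t)\}$. Fix modes $m<m'$ and $a,a'\in\{0,1\}$, which can be done in $12$ ways. Let $F$ be the set of light edges with $b(t)=b(t_m)+a=b(t_{m'})+a'$. Define a linear map $\Pi$ by
\[
\Pi e_v=e_{b(v)+a}\ \ (v\in V_m),\qquad\Pi e_v=-e_{b(v)+a'}\ \ (v\in V_{m'}),\qquad\Pi e_v=0\ \text{ otherwise}.
\]
It sends the vector of every edge of $F$ to zero. So for $t\in F$, any $N$-splitting of $t_m$ over $F$ satisfies $\Pi A+\Pi B=e_{b(t)}$. Thus $b(t)$ lies in the support of $\Pi A$ or of $\Pi B$, and each support has size at most $N$.

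Apply Theorem~\ref{thm:split} to $F$ with $\gamma_2$, and then Lemma~\ref{lem:list}. All but $n^{-c_2}|E|$ edges of $F$ lie in at most $4Nn^{2\gamma_2}$ windows. Therefore $|F|\le(n^{-c_2}+8Nn^{-c_1/20})|E|$.
\end{enumerate}
Call the remaining light edges \emph{regular}.

\emph{The decision list.} The \emph{leader} of an edge is its vertex with the largest $b(v)$, with ties broken by mode. If $t$ is regular, then its other two vertices have $b(v)\le b(t)-2$ and are not bad. Give each vertex the majority value of $h$ among the regular edges that it leads, breaking ties arbitrarily. Let $g(t)$ be the value given to the leader of $t$. Summing over the mode of the leader and its value of $b$ writes $g$ as a sum of product functions, so $\mx g\le3(K+1)$.

We show that $g=h$ on almost all regular edges. Match each regular edge where $g\ne h$ to a distinct regular edge with the same leader and the opposite sign. In a matched pair, let $t$ be the later edge in the sorted order and $t'$ the earlier one. Let $l$ be the scale of $t$. The signs are opposite and the leader cancels, so
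\[
|S_t|\le|S_t-S_{t'}|\le2|S_t|,\qquad S_t-S_{t'}=w(u_1)+w(u_2)-w(u_3)-w(u_4).
\]
Here each $u_j$ has $b(u_j)\le b(t)-2$ and is not bad. Take independent splittings $(A_j,B_j)$ of the $u_j$ that witness this. Put $A=A_1+A_2-A_3-A_4$ and define $B$ likewise. By \eqref{eq:gap},
\[
\big|w\cdot A+w\cdot B-(S_t-S_{t'})\big|\le4N\cdot\frac{|S_t|}{16N}=\frac{|S_t|}4 .
\]
Hence $2^{l-1}\le|w\cdot A+w\cdot B|\le5\cdot2^l$. Apply Lemma~\ref{lem:doubling} to $U=\{w\cdot z:z\in\Z^V,\ \|z\|_1\le4N\}$, which has at most $(6n+1)^{4N}$ elements. It gives lists of size $O(\log n)$ with $l\in\Lambda(w\cdot A)\cup\Lambda(w\cdot B)$ almost surely.

Let $\pi$ be the law of $Z_1+Z_2-Z_3-Z_4$, where the $Z_j$ are independent draws from $\frac1K\sum_b\pi_b$. Neither $\pi$ nor the lists depend on the matched pair. By independence and data processing,
\[
D(A\|\pi)+D(B\|\pi)\le4\gamma_1\log n+8\log K\le5\gamma_1\log n
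\]
for large $n$. By Lemma~\ref{lem:list}, $l$ takes $O(n^{\beta/4}\log n)$ values over all matched pairs. None of these scales is heavy, and the pairs are disjoint. So there are $O(n^{-\beta/4}\log n)|E|$ pairs. Together with the three bounds above, this shows that $g=h$ on all but $n^{-c}|E|$ light edges, for some $c>0$.

\emph{Adding the heavy scales.} Let $\phi$ equal $1$ on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. Put $\psi(x)=\phi(x)-\phi(2x)\ge0$. For $x\ne0$ we have $\sum_{j\in\Z}\psi(x/2^j)=1$. If $2^l\le|x|<2^{l+1}$, only $j=l$ and $j=l+1$ contribute.

Let $\chi(t)$ be the sum of $\psi(S_t/2^j)$ over all $j$ such that $j$ or $j-1$ is heavy. Then $0\le\chi\le1$, and $\chi=1$ on edges of heavy scale. Applying \eqref{eq:fourier} to $\psi$ and to $\psi\cdot\sign$ shows that $\chi$ and $\chi h$ have max norm $O(n^{\beta/2})$. The function
\[
f=\chi h+(1-\chi)g
\]
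takes values in $[-1,1]$ and has $\mx f=O(Kn^{\beta/2})\le n^\beta$. It equals $h$ except on light edges where $g\ne h$.
\end{proof}

\section{Proofs from Section~\ref{sec:learning}}\label{app:learning}

We bound the Rademacher complexity of a piece, establish the two properties of $\cK$, and prove a risk bound for general Lipschitz losses. Both learning theorems follow from that bound.

\subsection{Rademacher complexity of a dense piece}

\begin{lemma}\label{lem:rademacher}
Let $E\subseteq\Omega$ be nonempty and write $v_m=|V_m(E)|$. Suppose that every pair of vertices lies in at most $\Delta$ edges of $E$, and that $|E|^2\ge\rho^2v_1v_2v_3$ with $\rho\ge\Delta$. Then
\[
\E\sup_{f\in\cS(E)}\sum_{t\in E}\sigma_tf_t\le O\Big(|E|\sqrt{\Delta\log n/\rho}\Big).
\]
\end{lemma}
\begin{proof}
Since $|E|\le\Delta v_2v_3$, we have $v_1\le|E|\Delta/\rho^2$. Put $q=\lceil|E|/v_1\rceil\le2|E|/v_1$. Partition $E$ into at most $2v_1$ blocks, each consisting of at most $q$ edges with the same first vertex. For a block $g$, let $p_g=\sum_{t\in g}\sigma_tx_{t_2}x_{t_3}$. If $f$ comes from $\pE$, then Cauchy--Schwarz gives
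\[
\Big(\sum_t\sigma_tf_t\Big)^2\le\Big(\sum_g\sqrt{\pE p_g^2}\Big)^2\le2v_1\sum_g\pE p_g^2 .
\]
To each ordered pair $t\ne t'$ in a common block, assign the row $\alpha=(t_2,t'_3)$ and the column $\alpha'=(t'_2,t_3)$. Exchanging $t$ and $t'$ exchanges them. For $\alpha\in V_2(E)\times V_3(E)$, let $D_\alpha$ be the number of pairs with row $\alpha$, plus $|E|q/(v_2v_3)$. Then $D_\alpha\ge\rho^2$ and $\sum_\alpha D_\alpha\le2|E|q$. Define
\[
M_g=\sum_{t\ne t'\in g}\sigma_t\sigma_{t'}\frac{e_\alpha e_{\alpha'}^\top}{\sqrt{D_\alpha D_{\alpha'}}},\qquad M=\sum_gM_g .
\]
Evaluate the quadratic form of $M$ at the vector with entries $\sqrt{D_{(u,u')}}\,x_ux_{u'}$. This gives $\sum_g\pE p_g^2\le|E|+2|E|q\|M\|$. Therefore
\begin{equation}\label{eq:cs}
\Big(\sup_{f\in\cS(E)}\sum_t\sigma_tf_t\Big)^2\le|E|^2\big(2\Delta/\rho^2+8\|M\|\big).
\end{equation}
The $M_g$ are independent, symmetric and of mean zero. Each row of $M_g$ receives at most $\Delta^2$ terms, so $\|M_g\|\le\Delta^2/\rho^2$. By Cauchy--Schwarz in each row, for every vector $z$,
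\[
\sum_g\|M_gz\|^2\le\Delta^2\sum_{\text{pairs}}\frac{z_{\alpha'}^2}{D_\alpha D_{\alpha'}}\le\frac{\Delta^2}{\rho^2}\|z\|^2 .
\]
The dimension is at most $n^2$, so matrix Bernstein gives $\E\|M\|=O(\Delta\log n/\rho)$. Conclude by \eqref{eq:cs} and Jensen's inequality.
\end{proof}

\subsection{Properties of the relaxation}

Let $\cF$ be the convex hull of the tensors $x\mapsto s_1(x_1)\cdots s_k(x_k)h(x)$, where $s_j\in[-1,1]^d$ and $h$ is a threshold tensor \eqref{eq:threshold}. It is a symmetric polytope.

\begin{proposition}\label{prop:relaxation}
Assume \eqref{eq:sizes}. There is $c>0$, depending only on $\delta$, such that for large $n$ the set $\cK$ of Section~\ref{sec:learning} is constructed in polynomial time and has the following properties.
\begin{enumerate}
\item It always satisfies $\E_\sigma\sup_{f\in\cK}\sum_t\sigma_tf_t\le n^{1-c}$.
\item With probability at least $1-1/n$, every $T\in\cF$ admits $f\in\cK$ with $\sum_{t\in\Omega}|f_t-T(t)|\le n^{1-c}$.
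\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Running time.} An improving box is a proper subset of $E$, so there are at most $n^2$ rounds in total. The number and size of the patterns depend only on $\delta$. The posteriors are computed exactly by dynamic programming on the trees. Each $W$ has $O(\log^3n)$ boxes.

\emph{First property.} Each local search starts from at least $n^{1-\delta/4}$ edges. So every piece satisfies
\[
\Phi(E)\ge2\big(1-\delta/4-(1+\delta/4)(1-\delta)\big)\log n\ge\delta\log n .
\]
Lemma~\ref{lem:rademacher} applies with $\rho=n^{\delta/2}$ and $\Delta=n^{\delta/4}$. The pieces are disjoint, so together they contribute $O(n^{\beta+1-\delta/8}\sqrt{\log n})$.

Each $G_m$ has at most $n/\Delta$ rows and $n^{1-\delta}$ columns. By Grothendieck's inequality and the bound for finite classes, it contributes $O(n^{\beta+1-\delta/8})$. Since $\beta=\delta/16$, the first property follows.

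\emph{Second property.} A round at an unstable set finds no improving sample with probability at most $(1-n^{-1/2})^n\le e^{-\sqrt n}$. So with probability at least $1-1/n$, all pieces are stable. Assume this.

By convexity it suffices to approximate $sh$, where $s$ is a product function and $h$ is a threshold function. On a piece, use $sf$ with $f$ from Theorem~\ref{thm:structure}. On the fewer than $n^{1-\delta/4}$ leftover edges, use zero.

On $G_m$, use $sh$ itself. There $h$ compares a number attached to the row with a different number attached to the column. Replace these numbers by their ranks, written with $O(\log n)$ bits, and sum over the first bit at which they differ. Each term tests that a string determined by the row equals a string determined by the column, and has a sign determined by the row. So each term lies in $\cM(G_m)$. Multiplication by $s$ preserves $\cM(G_m)$, and hence $sh\in O(\log n)\cM(G_m)\subseteq n^\beta\cM(G_m)$.
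\end{proof}

\subsection{A risk bound for Lipschitz losses}

\begin{theorem}\label{thm:generic}
For every $\delta\in(0,1)$ there is $c>0$ such that the following holds. Let $\ell(u,y)$ be efficiently computable, and convex and $L$-Lipschitz in $u\in[-1,1]$. Given $n$ examples with $d^{k/2}\le n^{1-\delta}$, a polynomial time algorithm outputs $\widehat T:[d]^k\to[-1,1]$ with
\[
\E L_\cD(\widehat T)\le\min_{T\in\cF}L_\cD(T)+O(Ln^{-c}).
\]
\end{theorem}
\begin{proof}
We may assume that $n$ is large. We compute each of the $d^k\le n^2$ entries separately. To compute $\widehat T(x)$, choose $j\in[n]$ uniformly and replace the position $X_j$ by $x$. Construct $\cK$ from the resulting positions. Draw independent uniform signs $\sigma_t$, conditioned on $\sigma_j=-1$. Let $\hat f$ minimize $\sum_{t:\sigma_t=1}\ell(f_t,Y_t)$ over $\cK$, and set $\widehat T(x)=\hat f_j$.

This is a convex program over a set with a semidefinite description. It can be solved to additive error $L/n$ in polynomial time, and we suppress this error. Neither the construction of $\cK$ nor the solver is told the index $j$.

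Let $(X,Y)$ be a fresh example, and put it in place $j$. The resulting sample is i.i.d.\ and independent of $j$. Write $\ell_t(f)=\ell(f_t,Y_t)$ for this sample. With unconditioned signs,
\[
\E L_\cD(\widehat T)=\frac1n\sum_j\E[\ell_j(\hat f)\mid\sigma_j=-1]=\frac1n\,\E\sum_t(1-\sigma_t)\ell_t(\hat f).
\]
Fix $T\in\cF$, and let $f^\star\in\cK$ be closest to $T$ in $\ell_1(\Omega)$. It does not depend on the signs. By the choice of $\hat f$,
\begin{align*}
\sum_t(1-\sigma_t)\ell_t(\hat f)&=\sum_t(1+\sigma_t)\ell_t(\hat f)-2\sum_t\sigma_t\ell_t(\hat f)\\
&\le\sum_t(1+\sigma_t)\ell_t(f^\star)+2\sup_{f\in\cK}\sum_t(-\sigma_t)\ell_t(f).
\end{align*}
By Proposition~\ref{prop:relaxation}, the first term has expectation at most $nL_\cD(T)+Ln^{1-c}+2L$. By contraction, the second has expectation at most $2Ln^{1-c}$.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:halfspace}]
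Encode $x\in C_{d,k}$ by listing its nonzero coordinates with their signs, padded with a blank symbol. This is a word of length $k$ over $2d+1$ symbols. A halfspace becomes a threshold tensor: the symbol $\pm j$ has weight $\pm w_j$, the blank has weight zero, and the bias is added in the first position.

Apply Theorem~\ref{thm:generic} with $\ell(u,y)=(1-uy)/2$. Round each entry of $\widehat T$ to a random sign with the same mean. From $O(d^{k/2+\delta/2}+\eps^{-C'})$ examples, for a suitable $C'$, this gives a classifier with expected error at most $\mathrm{opt}+\eps/4$. By Markov's inequality, its error is at most $\mathrm{opt}+\eps/2$ with probability at least $\eps/6$.

Repeat $O(\eps^{-1}\log(2/p))$ times on fresh samples. Select the best classifier on $O(\eps^{-2}\log(2/(\eps p)))$ further examples. By Hoeffding's inequality, it has error at most $\mathrm{opt}+\eps$ with probability at least $1-p$. The total sample size has the stated form, because either $1/\eps\le d^{\delta/2}$ or $d\le\eps^{-2/\delta}$.
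\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:completion}]
Let $\mathrm{clip}$ denote projection onto $[-1,1]$. We first claim that $\mathrm{clip}(T)\in\cF$ for every rank-one tensor $T=u_1\otimes\dots\otimes u_k$. Let $s$ be the entrywise sign of $T$, with value zero where $T$ vanishes. It is a product of one function of each coordinate, and
\[
\mathrm{clip}(T)=\int_0^1s\cdot\mathbf1\{|T|\ge a\}\,da .
\]
Where $s\ne0$, the indicator equals $(1+h_a)/2$ for the threshold tensor $h_a(x)=\sign(\sum_j\log|u_j(x_j)|-\log a)$. Zero coordinates of the $u_j$ may be given any weight. The constant $1$ is also a threshold tensor, so the claim follows.

Let $T=\sum_aT_a\in\cT_\cD(\tau)$. Terms with $\|T_a\|_\cD=0$ can be dropped. For $M\ge1$, truncate each $T_a$ at magnitude $M\|T_a\|_\cD$, and let $T'$ be the sum of the truncated terms. By the claim, $T'/(M\tau)\in\cF$. Moreover,
\[
\E|T(X)-T'(X)|\le\sum_a\frac{\E\,T_a(X)^2}{M\|T_a\|_\cD}\le\frac\tau M .
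\]
Define $\mathrm{hub}(z)=z^2$ for $|z|\le2$ and $\mathrm{hub}(z)=4|z|-4$ otherwise. This function is convex and $4$-Lipschitz, and for $|y|\le1$,
\[
(\mathrm{clip}(u)-y)^2\le\mathrm{hub}(u-y)\le(u-y)^2 .
\]
Apply Theorem~\ref{thm:generic} with the loss $\mathrm{hub}(M\tau u-y)$ to obtain $\widetilde T$, and output $\widehat T=\mathrm{clip}(M\tau\widetilde T)$. Then
\[
\E(\widehat T(X)-Y)^2\le\E\,\mathrm{hub}(T'(X)-Y)+O(M\tau n^{-c})\le\E(T(X)-Y)^2+\frac{4\tau}M+O(M\tau n^{-c}).
\]
Taking $M=n^{c/2}$ proves the theorem with exponent $c/2$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We follow the reduction of \citet{FR}. Take $d^{3/2-\delta}+d$ labeled triples. With probability $1-o(1)$ no triple repeats, so we may treat the examples as i.i.d. Train on the first $d^{3/2-\delta}$ of them and clip the output to $[-1,1]$.

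If the labels are random, every predictor has risk at least $1$. In the planted case, the regression function is the rank-one tensor $(1-2\eta)a^{\otimes3}$, whose risk is $1-(1-2\eta)^2<3/4$. The excess risk is then nonnegative and has expectation $o(1)$. So the learned predictor has risk at most $0.8$ with probability $1-o(1)$. Its empirical risk on the remaining $d$ examples distinguishes the two cases.
\end{proof}

\end{document}
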